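# A Sharp Threshold for Vanishing Cross-Validation Error in Gaussian Regularized Least-Squares with a Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian regularized least-squares (RLS) when a full bandwidth matrix and the regularization parameter are tuned, without constraints, by leave-$m$-out cross-validation. For $d\ge2$, every sufficiently large $n$, and Lebesgue-almost every set of $n$ labelled points in $\mathbb R^d$, we prove that the infimum of the cross-validation error is zero if and only if $m\le d(d-1)/2$. The value zero is approached at infinite bandwidth, even if the labels are pure noise. With a scalar or diagonal bandwidth the infimum is positive for almost all data. We give a one-dimensional example with noisy labels in which it nevertheless tends to zero as $n$ grows.

## 1 Introduction

From inputs $x_1,\dots,x_n\in\mathbb R^d$ and real labels $y_1,\dots,y_n$, RLS produces the function $f$ in the reproducing kernel Hilbert space of a kernel $K$ that minimizes

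$$\sum_{i=1}^n(f(x_i)-y_i)^2+\rho\|f\|_K^2,\qquad \rho>0. \tag{1}$$

Our kernel is the Gaussian $K(x,x')=\exp(-\tfrac12(x-x')^\top M(x-x'))$, where the inverse bandwidth matrix $M$ is positive definite.

For $M=\sigma^{-2}\mathrm{Id}$ and generic inputs, Lippert and Rifkin [9] proved that if $\rho$ is proportional to $\sigma^{-(2k+1)}$, then $f$ converges, as $\sigma\to\infty$, to the least-squares polynomial of degree $k$. This suggests that tuning a very wide kernel amounts to choosing a polynomial degree. We ask how far that picture extends when $M$ is also tuned.

A small example shows the difficulty. Label the corners of the unit square $y_{00},y_{10},y_{01},y_{11}$, and define $a,b$ by $a+b=y_{11}-y_{00}$ and $a-b=y_{10}-y_{01}$. The linear function $z$ with gradient $(a,b)$ takes the values $0,a,b,a+b$ at the corners, and these are distinct for almost all labels. Since $y-z$ agrees at opposite corners, it is an affine function of $z(a+b-z)$. So the four labels lie on a parabola in $z$. If the kernel widens much faster along the level lines of $z$ than across them, RLS can be made to converge to quadratic regression on $z$ (Lemma 4). In this limit, any three labels predict the fourth exactly.

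One might expect more data to remove the effect, since the number of tuning parameters is fixed. Our main result (Theorems 1 and 2) is that it persists, and that its extent can be determined exactly:

> For $d\ge2$, $n\ge n_0(d)$, $1\le m<n$ and almost every data set, the infimum of the leave-$m$-out error over all $M$ and $\rho$ is zero if and only if $m\le d(d-1)/2$.

The threshold is the number of angles in $M$. The $d$ scales and $\rho$ add nothing to it. In the range $m\le d(d-1)/2$, global minimization of the cross-validation error is inconsistent at the training inputs for *every* regression function, whenever the inputs and the independent, finite-variance noise have densities (Corollary 1).

The infinite-bandwidth limits include polynomial models in rotated coordinates. We use Stiefel–Whitney classes to find a rotation for which a model with only $n-d(d-1)/2$ monomials contains the labels. For the converse, we show that vanishing error forces a gap in the spectrum of the kernel matrix, and that the gap forces the labels close to such a model.

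Polynomial limits of wide kernels go back to Driscoll and Fornberg [6]. The closest work we know is that of Barthelmé et al. [1], who extend the regression limit to general kernels with one scale parameter and observe that the leave-one-out optimum may lie arbitrarily far out. Diverging bandwidth estimates are known for constant labels [8] and for very smooth noiseless labels in one dimension [12]. Cawley and Talbot [5] show experimentally that tuning several bandwidths can overfit the leave-one-out error. In the other direction, Wahba and Wang [14] show that generalized cross-validation selects an interpolating spline with exponentially small probability.

## 2 Notation and definitions

As in [9], $X$ is the $n\times d$ matrix of inputs. For $I\in\mathbb Z_{\ge0}^d$, the vector $X^I$ lists the values of the monomial $x^I$ at the inputs. We write $e_a$ for the canonical vectors and $E_j$ for the elementary symmetric polynomials, and set

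$$D=d(d-1)/2=\dim O(d).$$

"Almost every" refers to Lebesgue measure. The dimension of a semialgebraic set does not increase under polynomial maps or closure, and a semialgebraic set of less than full dimension has measure zero [3, §2.8].

**Definition 1 (cross-validation).** For $T\subseteq\{1,\dots,n\}$, let $f_T$ minimize (1) with the sum restricted to $T$. For a held-out set $B$, let $r_B=(y_i-f_{B^c}(x_i))_{i\in B}$. Put

$$\mathrm{CV}_m(M,\rho)=\frac1{m\binom nm}\sum_{|B|=m}\|r_B\|^2,\qquad \mathrm{CV}_m^*=\inf_{M\succ0,\ \rho>0}\mathrm{CV}_m(M,\rho).$$

Dividing the sum in (1) by the number of training points would not change $\mathrm{CV}_m^*$. We also write $K$ for the kernel matrix and set $G=(K+\rho\,\mathrm{Id})^{-1}$. Block inversion gives the usual formula

$$r_B=(G_{BB})^{-1}(Gy)_B. \tag{2}$$

**Definition 2 (corner cuts [11]).** A *corner cut* is a set $\Lambda=\{I\in\mathbb Z_{\ge0}^d: w\cdot I\le k\}$, where $w\in(0,\infty)^d$ and $k\ge0$ are real.

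For any finite set $\Lambda$ of multi-indices and $R\in O(d)$, let $\mathcal P_\Lambda(R)$ be the span of the polynomials $(R^\top x)^I$, $I\in\Lambda$. Evaluating them at the inputs gives

$$V_\Lambda(R)=\mathrm{span}\{(XR)^I:I\in\Lambda\}\subseteq\mathbb R^n.$$

If $M=R\,\mathrm{diag}(\epsilon_1^2,\dots,\epsilon_d^2)R^\top$, the factorization used in [9] becomes

$$K(x,x')=\eta(x)\eta(x')\sum_I\frac{\epsilon^{2I}}{I!}(R^\top x)^I(R^\top x')^I,\qquad \eta(x)=e^{-x^\top Mx/2}. \tag{3}$$

## 3 Rotated polynomial bases

We seek a corner cut with $n-D$ elements whose rotations interpolate all label vectors.

The space $V_\Lambda(R)$ is unchanged if a column of $R$ is negated, so the natural parameter space is the flag manifold $F=O(d)/\{\pm1\}^d$. Let $L_a$ be the line bundle on $F$ spanned by column $a$, and let $t_a$ be its first Stiefel–Whitney class. Borel [4] showed that

$$H^*(F;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_d]/(E_1(t),\dots,E_d(t)).$$

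We use two standard facts about this ring:

$$t_a^d=0,\qquad t_1^{d-1}t_2^{d-2}\cdots t_{d-1}\ne0. \tag{4}$$

Define $W_\Lambda=\prod_{I\in\Lambda}(1+I\cdot t)^{-1}$, and call $\Lambda$ *good* if the degree-$D$ part of $W_\Lambda$ is non-zero. This depends only on how many elements of $\Lambda$ lie in each parity class modulo $2\mathbb Z^d$. We first show that in the plane these counts can be prescribed modulo any integer.

Write $\Pi(\alpha,\beta)=\{(i,j)\in\mathbb Z_{\ge0}^2:i+\alpha j\le\beta\}$. A *row* consists of the points with a given second coordinate.

**Lemma 1.** *For every integer $q\ge1$, there is a set $\Pi(\alpha,\beta)$ with at least two rows whose four parity counts have any prescribed residues modulo $q$.*

*Proof.* Suppose $\alpha\ge2q$ and $\beta\ge1$. For $0\le i\le\beta+\alpha$, the set $\Pi=\Pi(\alpha,\beta)$ has $h_i=\lfloor(\beta-i)/\alpha\rfloor+1$ points with first coordinate $i$. Given $\delta\in\{0,1\}$, choose an integer $r\in(\beta,\beta+\alpha]$ with $r\equiv\delta\pmod{2q}$, and set

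$$\alpha'=2q+1/\alpha,\qquad \beta'=1+\beta/\alpha+2q(r-1).$$

Row $i$ of $\Pi'=\Pi(\alpha',\beta')$ has $1+h_i+2q(r-1-i)$ points if $i<r$, and is empty otherwise. Thus $\Pi'$ is the disjoint union of:

- the points $(0,i)$ with $i<r$;
- the image of $\Pi$ under $(i,j)\mapsto(j+1,i)$;
- horizontal runs whose lengths are multiples of $2q$.

The map $(i,j)\mapsto(j+1,i)$ is a $4$-cycle on the parity classes. Modulo $q$, the step from $\Pi$ to $\Pi'$ therefore permutes the counts cyclically and adds $\delta$ to class $(0,0)$. We have $\alpha'\ge2q$, $\beta'\ge1$ and $r\ge2$, so the step can be repeated. Four steps return each count to its place and add any chosen vector in $\{0,1\}^4$. Start from $\alpha=\beta=2q$ and iterate. $\square$

**Lemma 2.** *Let $d\ge2$. For every sufficiently large $N$ there is a good corner cut with $N$ elements.*

*Proof for $d\ge3$.* Let $Q\ge d$ be a power of two and $q=2Q$. By (4), $(1+I\cdot t)^Q=1$ for every $I$. It suffices to treat $N$ in one residue class modulo $q$.

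Set $\ell_a=q+a-d$ for $3\le a\le d$. By Lemma 1, choose $\Pi=\Pi(\alpha,\beta)$, with $r\ge2$ rows, whose counts in the classes $(1,0),(0,1),(1,1)$ are $1-d,\ 2-d,\ 0$ modulo $q$, and for which $|\Pi|+\sum_a\ell_a\equiv N\pmod q$. Two divisions with remainder give

$$\frac{N-|\Pi|-\sum_a\ell_a}{q}=b\binom r2+r\ell+u,\qquad 0\le\ell,u<r,$$

and $b\ge r$ for large $N$.

Replace $(\alpha,\beta)$ by $(\alpha+qb,\ \beta+qb(r-1)+q\ell)$. This lengthens row $j<r$ by $q(b(r-1-j)+\ell)$, and creates no new row because $\ell\le b$. The parity counts are unchanged modulo $Q$. Also replace $\ell_d$ by $\ell_d+qu$. Now $|\Pi|+\sum_a\ell_a=N$.

Let $\Lambda$ be the corner cut with

$$w=(1,\ \alpha,\ \beta-\ell_3+1,\ \dots,\ \beta-\ell_d+1),\qquad k=\beta.$$

As $N\to\infty$, both $\alpha$ and $\beta$ diverge while the $\ell_a$ stay bounded. So for large $N$, $\Lambda$ consists exactly of $\Pi$ and the points $e_a+je_1$ with $a\ge3$ and $0\le j<\ell_a$. Since $\ell_a+d-a$ is a multiple of $2Q$,

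$$W_\Lambda=(1+t_1)^{d-1}(1+t_2)^{d-2}\prod_{a=3}^d\ \prod_{j=\ell_a}^{\ell_a+d-a-1}(1+t_a+jt_1).$$

This is a product of $D$ linear factors. Because $t_1^d=0$, its degree-$D$ part is $t_1^{d-1}t_2^{d-2}\cdots t_{d-1}\ne0$.

*Proof for $d=2$.* Here $t_1=t_2$ and $D=1$, so $\Lambda$ is good exactly when it has an odd number of points with $i+j$ odd. If $N\equiv2,3\pmod4$, take one row of length $N$. If $N\equiv1\pmod 4$, take a row of length $N-1$ together with $(0,1)$.

Let $N=4N'$. For odd $\nu$, let $c(\nu)$ be the residue of $N'$ modulo $\nu$ of least absolute value. We claim that, for large $N'$, some odd $\nu$ with $\nu^3\le N'$ has $|c(\nu)|>\nu/4$.

Suppose not. Whenever $(3\nu)^3\le N'$, the integers $c(3\nu)$ and $c(\nu)$ are congruent modulo $\nu$ and differ by less than $\nu$, so they are equal. Take the largest $i$ with $3^{6i}\le N'$. Then $c(3^i)=c(1)=0$, so $3^i$ divides $N'$. For odd $p\le3^i$ we get $c(p)=c(3^ip)\equiv0\pmod{3^i}$, hence $c(p)=0$. Thus $N'$ is divisible by every odd prime up to $(N')^{1/6}/3$. For large $N'$ this contradicts Chebyshev's exponential lower bound on the product of these primes, and the claim follows.

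For such a $\nu$ we can write $N=\nu(4a+1)+u$ with $0<u<2\nu$ and $u$ odd. Put $r=2\nu$. Since $N\ge4\nu^3$, we have $4a+1\ge(r-1)^2$. Taking the largest odd $b$ with $b(r-1)\le4a+1$ gives

$$4a+1=b(r-1)+2\ell,\qquad 0\le\ell<r-1\le b.$$

Let $k_0=\ell+b(r-1)$. Take all points with $i+bj<k_0$, together with the $u$ points with $i+bj=k_0$ and $j<u$. This is the corner cut with weights $(1,b+\varepsilon)$ and threshold $k_0+(u-1)\varepsilon$, for $0<\varepsilon<1/r$.

The first part has row lengths $\ell+b(r-1-j)$ for $0\le j<r$. These sum to $\nu(4a+1)$, so the total size is $N$. Exactly $\nu$ of these lengths are odd, and each odd row has one surplus point with $i+j\equiv k_0-1\pmod2$. The number of points with $i+j$ odd is therefore $\nu(2a+1)$ if $k_0$ is even, and $2a\nu+u$ if $k_0$ is odd. Both numbers are odd. $\square$

Let $n_0(d)$ be such that Lemma 2 applies to $N=n-D$ for all $n\ge n_0(d)$. The next proof uses the classical obstruction argument of Stiefel and Whitney [10, §4].

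**Lemma 3.** *Let $\Lambda$ be a good corner cut with $n-D$ elements. For almost every $(X,y)$ there is an $R\in O(d)$ such that $y\in V_\Lambda(R)$ and every maximal minor of the matrix $((XR)^I)_{I\in\Lambda}$ is non-zero.*

*Proof.* We first show that for almost every $X$ this matrix has independent columns for *all* $R$. Consider triples $(X,R,a)$ with $\|a\|=1$ and $\sum_{I\in\Lambda}a_I(XR)^I=0$. The pairs $(R,a)$ form a set of dimension $D+(n-D-1)=n-1$. For each pair, every input must lie in the zero set of a non-zero polynomial. So the triples form a semialgebraic set of dimension at most $n-1+n(d-1)<nd$, whose projection to $X$ has measure zero.

Fix $X$ outside this projection, and any $y$. Suppose that $y\notin V_\Lambda(R)$ for all $R$. Negating column $a$ of $R$ multiplies $(XR)^I$ by $(-1)^{I_a}$. This vector therefore spans a line bundle on $F$ isomorphic to $\bigotimes_aL_a^{\otimes I_a}$, with total Stiefel–Whitney class $1+I\cdot t$. The trivial bundle $F\times\mathbb R^n$ is the direct sum of these line bundles, the trivial line spanned by $y$, and a complement of rank $D-1$. By the Whitney product formula, the complement has total class $W_\Lambda$. Its class in degree $D$ vanishes because $D$ exceeds its rank, which contradicts goodness. Hence every $y$ lies in some $V_\Lambda(R)$.

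Finally, for almost every $X$ all maximal minors are non-zero at $R=\mathrm{Id}$ and at $R=\mathrm{diag}(-1,1,\dots,1)$. They are analytic on both components of $O(d)$, so the set of $R$ at which some minor vanishes has dimension less than $D$. The union of $V_\Lambda(R)$ over that set has dimension less than $D+(n-D)=n$, and almost every $y$ avoids it. $\square$

## 4 Taking the $M\to0$ limit

We first extend the limit theorem of [9] to corner cuts, which yields the first half of our main result. We then show that these limits account for the whole effect.

**Lemma 4.** *Let $\Lambda=\{I:w\cdot I\le k\}$ and $R\in O(d)$. Choose $p>2k$ such that $2w\cdot I>p$ for all $I\notin\Lambda$, and set*

$$M_s=R\,\mathrm{diag}(s^{-2w_1},\dots,s^{-2w_d})R^\top,\qquad \rho_s=s^{-p}.$$

*Suppose no non-zero element of $\mathcal P_\Lambda(R)$ vanishes at all $x_i$, $i\in T$. Then, as $s\to\infty$, $f_T$ converges pointwise to the least-squares fit $h\in\mathcal P_\Lambda(R)$ to the data in $T$.*

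*Proof.* Write $z=R^\top x$, and let $\mathcal E$ denote the sum of squared errors over $T$. By (3), the Hilbert space consists of the functions $f=\eta\sum_Ia_Iz^I$ for which

$$\rho_s\|f\|_K^2=\sum_II!\,s^{2w\cdot I-p}a_I^2$$

is finite. Since $\eta\to1$, the objective at $\eta h$ is $\mathcal E(h)+o(1)$. The penalty of $f_T$ is therefore bounded. For its coefficients, Cauchy–Schwarz and dominated convergence give

$$\Big|\sum_{I\notin\Lambda}a_Iz^I\Big|^2\le C\sum_{I\notin\Lambda}s^{p-2w\cdot I}\frac{z^{2I}}{I!}\to0.$$

So $h_s=\sum_{I\in\Lambda}a_Iz^I$ satisfies $\mathcal E(\eta h_s)\le\mathcal E(h)+o(1)$. By the hypothesis on $T$, the $h_s$ are bounded and $h$ is the only minimizer of $\mathcal E$ on $\mathcal P_\Lambda(R)$. Every limit point of $h_s$ thus equals $h$. $\square$

The choice $w=(1,\dots,1)$ and $p=2k+1$, for integer $k$, gives the theorem of [9].

**Theorem 1.** *Let $d\ge2$ and $n\ge n_0(d)$. For almost every $(X,y)$ there are parameters $(M_s,\rho_s)$ and a polynomial $h$ of degree less than $n$ such that $h(x_i)=y_i$ for all $i$, and $f_T\to h$ pointwise for every $T$ with $|T|\ge n-D$. In particular,*

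$$\mathrm{CV}_m^*=0\qquad\text{for }1\le m\le D.$$

*Proof.* Take $\Lambda$ from Lemma 2 and $R$ from Lemma 3, and let $h\in\mathcal P_\Lambda(R)$ interpolate $y$. Its degree is less than $|\Lambda|$, since $\Lambda$ is closed under decreasing a coordinate. The non-vanishing minors give the hypothesis of Lemma 4 for each such $T$, and the least-squares fit on $T$ is $h$. $\square$

For the converse, let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_j$. The eigenvalues of $G$ are $g_j=1/(\kappa_j+\rho)$.

**Lemma 5.** *For every $j$,*

$$|u_j^\top y|\le\binom nm\max(1,g_m/g_j)\max_{|B|=m}\|r_B\|.$$

*Proof.* We use an identity from volume sampling [13]. Differentiating $\sum_{|B|=m}\det G_{BB}=E_m(g)$ with respect to $G$ gives

$$\sum_{|B|=m}\det(G_{BB})\,(G_{BB})^{-1}=\sum_jE_{m-1}(g_{-j})\,u_ju_j^\top.$$

Here the blocks are padded with zeros, and $g_{-j}$ omits $g_j$. Apply both sides to $Gy$, use (2), and take the inner product with $u_j$:

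$$g_jE_{m-1}(g_{-j})\,|u_j^\top y|\le E_m(g)\max_B\|r_B\|.$$

Now use $E_m(g)\le\binom nm g_1\cdots g_m$ and $g_jE_{m-1}(g_{-j})\ge g_1\cdots g_{m-1}\min(g_j,g_m)$. $\square$

**Lemma 6.** *Fix distinct inputs, a vector $y$, and $1\le l<n$. Suppose that along a sequence $M=R\,\mathrm{diag}(\epsilon_a^2)R^\top\to0$ we have $\kappa_l/\kappa_{l+1}\to0$ and $u_j^\top y\to0$ for $j\le l$. Then $\mathrm{dist}(y,V_\Lambda(R))\to0$ for some sequence of sets $\Lambda\subseteq\{0,\dots,n-1\}^d$ with $|\Lambda|=n-l$.*

*Proof.* Constants in this proof do not vary along the sequence. Put $Z=XR\,\mathrm{diag}(\epsilon_a)$, whose entries eventually lie in $[-1,1]$. By (3), $K=\Delta P\Delta$, where $\Delta\to\mathrm{Id}$ is diagonal and $P=\sum_IZ^I(Z^I)^\top/I!$.

Let $\Phi$ have the columns $Z^J$, $J\in\{0,\dots,n-1\}^d$. Modulo the polynomial $\prod_i(z_a-Z_{ia})$, multiplication by $z_a$ increases the $\ell^1$ norm of a coefficient vector by a factor of at most $2^n$. Hence every $Z^I$ equals $\Phi c_I$ with $\|c_I\|\le2^{n|I|}$. As $\sum_I4^{n|I|}/I!$ is finite,

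$$c\,\Phi\Phi^\top\preceq P\preceq C\,\Phi\Phi^\top. \tag{5}$$

So the eigenvalues of $\Phi\Phi^\top$ are within constant factors of the $\kappa_j$.

Following the maximal-volume principle [7], let $\Lambda$ index $n-l$ columns of $\Phi$ of largest volume. By the Cauchy–Binet formula, their squared volume is at least $c\,\kappa_{l+1}\cdots\kappa_n$, while that of any $n-l+1$ columns is at most $C\kappa_l\cdots\kappa_n$. Every column of $\Phi$ is therefore within $C\sqrt{\kappa_l}$ of their span, which is $V_\Lambda(R)$.

Let $y'$ be the projection of $y$ onto the span of $u_{l+1},\dots,u_n$. Then $y'\to y$ and $y'^\top K^{-1}y'\le\|y\|^2/\kappa_{l+1}$. By (5), the least-norm solution of $\Phi a=\Delta^{-1}y'$ has $\|a\|^2\le C/\kappa_{l+1}$. Consequently

$$\mathrm{dist}(\Delta^{-1}y',V_\Lambda(R))\le C\sqrt{\kappa_l/\kappa_{l+1}}\to0,$$

and $\Delta^{-1}y'\to y$. $\square$

**Theorem 2.** *Let $d\ge1$ and $D<m<n$. Then $\mathrm{CV}_m^*>0$ for almost every $(X,y)$. If the infimum is restricted to diagonal $M$, the same holds for all $1\le m<n$.*

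*Proof.* For almost every $X$, each unit vector $\theta$ gives at least $n-d+1$ distinct values $\theta^\top x_i$. Indeed, otherwise $\theta$ would be orthogonal to $d$ differences $x_i-x_j$ indexed by the edges of a forest, and such differences are independent for almost every $X$. Fix such an $X$, with distinct rows.

Suppose $y\ne0$ and $\mathrm{CV}_m\to0$ along a sequence of parameters. Pass to a subsequence on which $g_j/g_m$ converges for each $j\ge m$, and let $l\ge m$ be the last index with a positive limit. By Lemma 5, $u_j^\top y\to0$ for $j\le l$. Since $y\neq 0$, we have $l<n$, and

$$\frac{\kappa_l}{\kappa_{l+1}}\le\frac{\kappa_l+\rho}{\kappa_{l+1}+\rho}=\frac{g_{l+1}}{g_l}\to0.$$

As $\kappa_{l+1}\le n$, it follows that $\kappa_l\to0$.

We claim that $M\to0$. Otherwise, along a further subsequence, $M\succeq c\,\theta\theta^\top$ for a fixed $c>0$ and convergent unit vectors $\theta$. Choose $n-d+1$ inputs with distinct projections on the limiting direction. Their kernel matrix for $c\,\theta\theta^\top$ converges to a positive definite matrix. Their kernel matrix for $M$ is its Hadamard product with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, this product does not decrease the least eigenvalue. By interlacing, $\kappa_d$ stays away from zero. But $l\ge D+1\ge d$, which contradicts $\kappa_l\to0$.

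Lemma 6 now places $y$ in the closure of

$$\bigcup\big\{V_\Lambda(R):\ R\in O(d),\ \Lambda\subseteq\{0,\dots,n-1\}^d,\ |\Lambda|\le n-m\big\}.$$

This set is semialgebraic of dimension at most $D+n-m<n$, so its closure has measure zero. The function $\mathrm{CV}_m^*$ is upper semicontinuous, hence measurable, and Fubini's theorem gives the first assertion.

For diagonal $M$, take $X$ with distinct entries in each column. The vector $\theta$ can be taken to be a canonical vector, so all $n$ projections are distinct and $\kappa_l\to0$ again forces $M\to0$. We may then take $R=\mathrm{Id}$, and the union has dimension at most $n-m<n$. $\square$

## 5 The selected function

We now turn to the function $f$ obtained by training on all $n$ points with the selected parameters.

**Corollary 1.** *Let $d\ge2$ and $1\le m\le D$. Let the $x_i$ be i.i.d. with a density, and let $y_i=f_0(x_i)+\xi_i$ for a measurable $f_0$. Assume that the $\xi_i$ are i.i.d. and independent of the inputs, with a density, mean zero and finite variance $\tau^2$. Then any rule that minimizes $\mathrm{CV}_m$ to within $o_P(1)$ satisfies*

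$$\frac1n\sum_{i=1}^n(f(x_i)-f_0(x_i))^2\to\tau^2\quad\text{in probability.}$$

*Proof.* The training residual is $\rho Gy$. By (2), its restriction to $B$ is $\rho G_{BB}r_B$, which has norm at most $\|r_B\|$. Averaging over $B$ shows that the mean squared training residual is at most $\mathrm{CV}_m$. The data have a joint density, so this is $o_P(1)$ by Theorem 1. The claim follows from $\frac1n\sum\xi_i^2\to\tau^2$. $\square$

Below the threshold, each unused angle allows one prediction to be set at will.

**Corollary 2.** *Let $d\ge3$, $n\ge n_0(d)$ and $1\le m<D$. For almost every $(X,y)$ the following hold.*

1. *For almost every choice of $D-m$ test points and every $v\in\mathbb R^{D-m}$, there is a sequence of parameters along which $\mathrm{CV}_m\to0$ and the predictions at the test points tend to $v$.*
2. *For every probability measure $\mu$ with a density and every $f_0\in L^2(\mu)$, there is a sequence along which $\mathrm{CV}_m\to0$ and $\|f-f_0\|_{L^2(\mu)}\to\infty$.*

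*Proof.* Add the test points to the data, with labels $v$, and apply Theorem 1 to these $n+D-m$ points. For almost every $v$, the fits on all subsets of at least $n-m$ points converge to one interpolating polynomial $h_v$. This proves (1) for almost every $v$, and a diagonal argument extends it to every $v$.

The $h_v$ have bounded degree. On such polynomials, the $L^2(\mu)$ norm over a bounded set of positive measure is a norm, so $\|h_v-f_0\|_{L^2(\mu)}\to\infty$ as $\|v\|\to\infty$. Fatou's lemma and another diagonal argument give (2). $\square$

## 6 Examples

Theorem 1 excludes a null set of labels, so it does not cover classification. For leave-one-out in three or more dimensions, a direct construction does.

**Proposition 1.** *Let $d\ge3$ and $n\ge4$, and suppose no $n-1$ entries of $y$ are equal. Then $\mathrm{CV}_1^*=0$ for almost every $X$. This includes every binary labelling with at least two points in each class.*

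*Proof.* For almost every $X$ we can write

$$y=\sum_{j=0}^{n-3}a_jX^{je_1}+bX^{e_2}+b'X^{e_3}.$$

Choose $R$ with first column $e_1$ and with $be_2+b'e_3$ in the span of its second column. Then $y\in V_\Lambda(R)$ for $\Lambda=\{0,e_1,\dots,(n-3)e_1,e_2\}$. This is the corner cut with $w=(1,n-3,n,\dots,n)$ and $k=n-3$.

On any $n-1$ inputs, the divided difference of the labels with respect to the first coordinate is a rational function of $X$. It has a pole where two differently labelled inputs share that coordinate, so it is non-zero almost everywhere. On those inputs, $y$ is therefore independent of the $n-2$ powers $X^{je_1}$, and $V_\Lambda(R)$ restricts onto $\mathbb R^{n-1}$. So Lemma 4 applies to every leave-one-out training set. $\square$

Our last example returns to the scalar bandwidth of [9], where Theorem 2 rules out an exact zero for almost all data. It shows that the infimum can still be far below the noise level. We take $d=1$ and $\gamma=\sigma^{-2}$, and index the inputs by $0,\dots,N$, where $N=n-1\ge1$.

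**Lemma 7.** *Let the inputs be distinct points of $[-1,1]$, symmetric about $0$. Put $\omega_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ and $v_i=\omega_ie^{\gamma x_i^2/2}$. Then, for some $c>0$,*

$$(K^{-1})_{ij}=c\,v_iv_j\sum_{k,l=0}^Nb_{kl}x_i^kx_j^l,$$

*where $b_{00}=1$, $b_{01}=b_{10}=0$ and $|b_{kl}|\le e^{8\gamma}(e\gamma/N)^{(k+l)/2}$.*

*Proof.* Let $P_{ij}=e^{\gamma x_ix_j}$, $A_{ik}=\omega_ix_i^k$ and $\Gamma=A^\top PA$. Since $P^{-1}=A\Gamma^{-1}A^\top$, the formula holds with $b_{kl}=(\Gamma^{-1})_{kl}/(\Gamma^{-1})_{00}$.

Let $H_j$ and $E_j$ be the complete and elementary symmetric polynomials of the inputs, both zero for $j<0$. The divided-difference identity $\sum_i\omega_ix_i^j=H_{j-N}$ gives

$$\Gamma_{kl}=\sum_{j\ge0}\frac{\gamma^j}{j!}H_{j+k-N}H_{j+l-N}. \tag{6}$$

By symmetry, $\prod_i(1-x_iz)=\prod_{x_i>0}(1-x_i^2z^2)$. So $H_j=E_j=0$ for odd $j$, while $H_{2s}\le\binom{N+s-1}s$ and $|E_{2s}|\le N^s/s!$. It follows that $\Gamma_{kl}$, and hence $b_{kl}$, vanishes when $k+l$ is odd. Also,

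$$\frac1{(\Gamma^{-1})_{00}}\le\Gamma_{00}\le\frac{\gamma^N}{N!}\sum_s\frac{\gamma^{2s}}{s!^2}\le\frac{\gamma^N}{N!}e^{2\gamma}.$$

Dropping the terms $j>N$ from (6) decreases $\Gamma$ in the semidefinite order. The square matrix $(H_{j+k-N})_{k,j}$ has inverse $(E_{N-j-k})_{j,k}$. Using $(N-a)!\le N!\,(e/N)^a$, we obtain

$$(\Gamma^{-1})_{kk}\le\sum_{j=0}^N\frac{j!}{\gamma^j}E_{N-j-k}^2\le\frac{N!}{\gamma^N}\Big(\frac{e\gamma}N\Big)^ke^{2e\gamma}.$$

These estimates bound $b_{kk}$, and $b_{kl}^2\le b_{kk}b_{ll}$. $\square$

**Theorem 3.** *Let $x_i=\cos(i\pi/N)$ and $y_i=f_0(x_i)+\xi_i$, where $f_0$ has bounded variation and the $\xi_i$ are i.i.d. with mean zero and variance $\tau^2\in(0,\infty)$. Then $\mathrm{CV}_1^*=O_P(1/n)$.*

*Proof.* For these inputs, $\omega_i$ is proportional to $(-1)^i\delta_i$, where $\delta_0=\delta_N=1/2$ and $\delta_i=1$ otherwise [2]. Consider

$$Y_N(\gamma)=N^{-1/2}\sum_i(-1)^i\delta_ie^{\gamma x_i^2/2}y_i.$$

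Its mean is $O(N^{-1/2})$ by bounded variation. By the central limit theorem, its finite-dimensional distributions tend to centred Gaussians with covariance $\tau^2\psi((\gamma+\gamma')/2)$, where

$$\psi(\gamma)=\frac1\pi\int_0^\pi e^{\gamma\cos^2\theta}\,d\theta\sim\frac{e^\gamma}{\sqrt{\pi\gamma}}\qquad(\gamma\to\infty).$$

For fixed $\gamma$, the limiting correlation tends to zero as $\gamma'\to\infty$. Given $\varepsilon>0$, choose $L$ with $2^{1-L}<\varepsilon$. We can then choose $0<\gamma_1<\dots<\gamma_L$ with correlations so small that the limiting variables all have the same sign with probability less than $\varepsilon$. For large $N$, $Y_N$ therefore has a zero in $[\gamma_1,\gamma_L]$ with probability at least $1-\varepsilon$.

Take $\gamma$ to be such a zero, so that $\sum_jv_jy_j=0$. Put $\varphi_i(x)=\sum_{k,l}b_{kl}x_i^kx^l-1$. By Lemma 7, $\varphi_i$ and $\varphi_i'$ are $O(1/N)$ on $[-1,1]$, uniformly in $i$ and in $\gamma\le\gamma_L$. As $\rho\to0$, the residuals (2) tend to

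$$r_i=\frac{\sum_j\varphi_i(x_j)v_jy_j}{v_i(1+\varphi_i(x_i))}.$$

Summation by parts gives

$$\max_i|r_i|\le\frac{C_\varepsilon}N\max_k\Big|\sum_{j\le k}(-1)^jy_j\Big|.$$

The last maximum is $O_P(\sqrt N)$ by Kolmogorov's inequality and bounded variation. $\square$

## 7 Discussion

The limit theorem of Lippert and Rifkin extends to bandwidth matrices, but its reading as a choice among finitely many polynomial models does not. The limiting models come in families with $d(d-1)/2$ continuous parameters. For large $n$ and almost all data, each parameter pays for exactly one held-out label. With a scalar bandwidth there are no angles, but at Chebyshev points the factor $\eta$ in (3), which disappears when $\sigma\to\infty$, plays nearly the same role.

These results concern global minimization in exact arithmetic. Our constructions send $\rho$ to zero, and for large $n$ they would need extended precision, as the experiments in [9] did. They say nothing about local searches or searches with a floor on $\rho$. They do show that computing the cross-validation error accurately over all parameters, and minimizing it exactly, would not give a sound tuning method when $m\le d(d-1)/2$.

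Several questions remain. Corollary 1 measures error at the training inputs, and Corollary 2 gives bad test error along some minimizing sequences. We have not proved that every minimizing sequence has bad test error. We also do not know the threshold for binary labels, or how small the positive infimum of Theorem 2 can be for random inputs.
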